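# Gradient Corrections with Learned Features: A Shared Head Prevents Explosion

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with Regularized Corrections (QRC) carries Gradient TD over to neural networks by adding one linear head to the last hidden layer. The construction is heuristic, and the linear theory does not cover it. We show that it nevertheless controls every layer of a ReLU network of any depth and width, without projection. Let $\gamma$ be the discount, $\eta$ the stepsize ratio and $\kappa$ a coverage coefficient of the data. The weights obey an explicit growth bound when $\gamma\sqrt\kappa<1+\eta$, and their expected dynamics can explode in finite time when $\gamma\sqrt\kappa>1+\eta$. The bound covers online $\varepsilon$-greedy control in arbitrary environments, and it fails if the correction has its own network. With a linear skip connection we also obtain global convergence results for off-policy prediction. Finally, we show that once the features are learned, the regularizer in QRC creates attracting solutions that are not TD fixed points.

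## 1 Introduction

Off-policy temporal difference (TD) learning can diverge with linear function approximation (Baird, 1995). Depth makes the failure more severe. The update of a ReLU network grows faster than linearly in the weights, so the expected dynamics can *explode*, that is, reach infinity in finite time (see Yue et al., 2023).

Gradient TD methods such as TDC repair the linear case with a second set of weights (Sutton et al., 2009). Ghiassian et al. (2020) regularized these weights to obtain TDRC. They also proposed a deep version, called QRC, or QC without the regularizer. It estimates the expected TD error with a second head on the last hidden layer, and that head sends no gradient into the network. The head therefore sees only the last-layer features, which move as fast as it does. Does such a correction guarantee anything about the network underneath it?

Existing theory does not say. Nonlinear TDC uses all the tangent features, a second-order term, two timescales and a projection (Maei et al., 2009). Analyses of neural TD and neural GTD keep a wide network near its initialization (Cai et al., 2019; Wai et al., 2020). Gallici et al. (2025) rely on layer normalization, width and $\ell_2$ regularization. The boundedness result of Meyn (2024) concerns linear Q-learning. Elelimy et al. (2025) give the correction a separate network, and note that the nonlinear update has no convergence proof. The closest work is by Brandfonbrener and Bruna (2020), who bound the expected dynamics of *on-policy* TD for homogeneous networks, with or without a skip connection. They leave off-policy learning and Q-learning open.

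In this paper we show that the shared head does give a guarantee, for the sampled algorithm and from every initialization. We prove that (1) it bounds the growth of all layers, in prediction and in control, and (2) with a skip connection it gives convergence in off-policy prediction. We then show that (3) the threshold on the data is exact and the sharing is essential, and (4) the regularizer can steer the learned features to a wrong solution.

The positive results combine two known tools: the backstepping Lyapunov function for linear TDC (Lim & Lee, 2023), and the balance between adjacent layers of a ReLU network (Du, Hu & Lee, 2018). Our observation is that the architecture of QRC lets both be used at once, however the features move.

## 2 Background

**The network.** States lie in an arbitrary measurable space and have bounded inputs $x(s)$. The action set is finite. A network of depth $L$ computes

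$$f_0=x(s),\qquad f_\ell=\sigma(W_\ell f_{\ell-1}+b_\ell),\quad 1\le \ell<L,$$

where $\sigma$ is the ReLU, a leaky ReLU or the identity. Biases are optional, and $W_\ell$ may be a convolution. We fix any value for $\sigma'(0)$ and compute gradients by backpropagation. Write $\theta_\ell=(W_\ell,b_\ell)$ and $\theta=(\theta_1,\dots,\theta_{L-1})$. Norms of weights are Euclidean.

The last-layer features of a pair $X=(s,a)$ are

$$\phi_\theta(X)=\big(\psi(X),\ e_a\otimes f_{L-1}(s)\big).$$

Here $\psi$ is a fixed bounded feature vector, possibly empty, which holds output biases or a skip connection. The value head and the correction head are

$$q(X)=u^\top\phi_\theta(X),\qquad H(X)=h^\top\phi_\theta(X).$$

We split their weights as $u=(u_\psi,W_L)$ and $h=(h_\psi,h_f)$, and put $w=(\theta,u)$.

**The update.** The sample at step $t$ consists of a pair $X_t$, a reward with $|R_t|\le r$, and the pair $X'_t$ used for bootstrapping. In control, $X'_t$ is the next state with its greedy action. At termination $X'_t=\bot$ and $\phi_\theta(\bot)=0$. For $\gamma\in(0,1)$, let

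$$\delta_t=R_t+\gamma q_t(X'_t)-q_t(X_t),\qquad \hat\delta_t=H_t(X_t),\qquad \hat\delta'_t=H_t(X'_t),$$

and let $\phi_t,\phi'_t$ be the current features of $X_t,X'_t$. We study

$$w_{t+1}=w_t+\alpha_t\big[\delta_t\nabla q_t(X_t)-\gamma\hat\delta_t\nabla q_t(X'_t)-\lambda w_t\big],\tag{1}$$

$$h_{t+1}=h_t+\alpha_t\big[\eta(\delta_t-\hat\delta_t)\phi_t-\eta\beta P_th_t-\lambda h_t\big].\tag{2}$$

Here $\eta>0$, $\beta\ge0$ is the regularization parameter, $\lambda\ge0$ is an optional weight decay, and $P_t$ is any coordinate projection. QRC has $\eta=1$ and $\lambda=0$, with $P_t$ selecting the head of the action taken. QC has $\beta=0$. Holding $h=0$ gives semi-gradient TD or Q-learning.

The initial weights are arbitrary. The stepsizes are deterministic, positive and non-increasing, and $\tau_t=\sum_{k<t}\alpha_k$.

**The data.** Let $\mathcal F_t$ be the history before sample $t$ is drawn. We say that the data have *coverage* $\kappa$ if one of the following conditions holds for all $t$.

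- **Replay.** $\Pr(X'_t\in U\mid\mathcal F_t)\le\kappa\Pr(X_t\in U\mid\mathcal F_t)$ for every measurable set $U$ of pairs.
- **Stream.** $\Pr(X_{t+1}=X'_t\mid\mathcal F_{t+1})\ge1/\kappa$ whenever $X'_t\ne\bot$.

Neither condition requires a Markov or stationary environment. An online agent that draws its next action $\varepsilon$-greedily from $q_t$ satisfies the second with $\kappa=1/(1-\varepsilon)$.

## 3 Corrections with Learned Features

In this section we derive two identities that hold for every sample, and then turn them into a growth bound. We write $F^v$ for the update direction of a variable $v$, so that $v_{t+1}=v_t+\alpha_tF^v$.

The first identity concerns the heads. Define

$$z=u-h/\eta,\qquad V=\|z\|^2+\|h\|^2/\eta .$$

The heads use the same features, so the TD error cancels from the update of $z$:

$$F^z=\hat\delta(\phi-\gamma\phi')+\beta Ph-\lambda z.\tag{3}$$

Also $z^\top(\phi-\gamma\phi')=R-\delta-(\hat\delta-\gamma\hat\delta')/\eta$. Combining this with (2) and (3), the terms $\hat\delta\delta$ cancel:

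$$z^\top F^z+\frac{h^\top F^h}{\eta}=\hat\delta R-\Big(1+\frac1\eta\Big)\hat\delta^2+\frac\gamma\eta\hat\delta\hat\delta'+\beta(z-h)^\top Ph-\lambda V.\tag{4}$$

The value estimates do not appear on the right. The motion of the features does not appear either, because $V$ does not depend on $\theta$.

In each coordinate selected by $P$, the regularizer contributes a quadratic form in $(z_i,h_i/\sqrt\eta)$ with matrix $\beta\begin{pmatrix}0&\sqrt\eta/2\\ \sqrt\eta/2&-\eta\end{pmatrix}$. Its largest eigenvalue gives

$$\beta(z-h)^\top Ph\le\lambda_\beta V,\qquad \lambda_\beta=\frac\beta2\Big(\sqrt{\eta^2+\eta}-\eta\Big).\tag{5}$$

The second identity passes a bound on the heads down through the network. Since $\sigma(y)=y\sigma'(y)$,

$$\langle\theta_\ell,\nabla_{\theta_\ell}q\rangle=\langle f_\ell,\nabla_{f_\ell}q\rangle=\langle W_{\ell+1},\nabla_{W_{\ell+1}}q\rangle$$

at every input. Apart from weight decay, (1) is a linear combination of such gradients. The imbalance $I_\ell=\|\theta_\ell\|^2-\|W_{\ell+1}\|^2$ therefore satisfies

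$$I_{\ell,t+1}=(1-2\lambda\alpha_t)I_{\ell,t}+\alpha_t^2\big(\|F^{\theta_\ell}\|^2-\|F^{W_{\ell+1}}\|^2\big).\tag{6}$$

Summing over layers, and using $\|u\|^2\le(1+1/\eta)V$, we get

$$\|\theta_\ell\|^2\le(1+1/\eta)V+\sum_j|I_j|.\tag{7}$$

### 3.1 Bounding the Growth of the Weights

Throughout, $K$ denotes a constant that may depend on the architecture, the initial weights, the bounds on inputs, features and rewards, and the scalar parameters. It never depends on the stepsizes or the horizon. The following theorem is proved in Appendix A.

**Theorem 3.1 (Growth of QRC).** *Suppose the data have coverage $\kappa$ with $\gamma\sqrt\kappa<1+\eta$. Put*

$$c=1+\frac{1-\gamma\sqrt\kappa}{\eta},\qquad B=\frac{r^2}{2c},\qquad\Lambda=2(\lambda_\beta-\lambda),$$

$$\Gamma_t=\begin{cases}(V_0+1+B\tau_t)\,e^{\Lambda\tau_t},&\Lambda\ge0,\\ V_0+1+B/|\Lambda|,&\Lambda<0.\end{cases}$$

*For a horizon $N\le\infty$, let $\Sigma=\sum_{t<N}\alpha_t^2\Gamma_t^{2L}$. With probability at least $1-2e^{-1/(K\Sigma)}$, for all finite $t\le N$ and all $\ell$,*

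$$V_t\le\Gamma_t,\qquad\|\theta_{\ell,t}\|^2\le(1+1/\eta)\Gamma_t+1+\sum_j|I_{j,0}|.\tag{8}$$

The theorem has three regimes. In each, the probability tends to one as the stepsizes are scaled down.

- **QC without weight decay.** All weights are $O(\sqrt{1+\tau_t})$ for all time. This holds for $\alpha_t=\alpha(t+1)^{-p}$ with $1-\frac1{2L+2}<p\le1$.
- **Weight decay $\lambda>\lambda_\beta$.** The weights stay bounded under square-summable stepsizes. For QC, any $\lambda>0$ suffices.
- **QRC without weight decay.** On any bounded range of $\tau$, the weights obey an exponential bound with rate $\lambda_\beta$, which does not depend on the depth. At $\eta=1$ this rate is about $0.207\beta$.

At the default $\eta=1$, the theorem covers online $\varepsilon$-greedy control for every $\varepsilon\le3/4$ and every discount.

A replay buffer need not have finite coverage. One extra term removes the assumption on the data altogether.

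**Corollary 3.2 (Arbitrary Data).** *Let $\mu>\gamma^2/(4\eta(1+\eta))$. Replace $\gamma\hat\delta_t$ by $\gamma\hat\delta_t+\mu\hat\delta'_t$ in (1), and add $-\eta\mu\hat\delta'_t\phi'_t$ to the bracket in (2). Put $c=1+1/\eta-\gamma^2/(4\mu\eta^2)$. If $\Sigma\le1/K$, then (8) holds for every sequence of samples.*

## 4 Convergence in the Prediction Setting

A projection would also bound the weights, but it would alter the update. Sublinear growth *without* projection says more: the average update tends to zero. We use this for networks with a skip connection $\psi$, the model that Brandfonbrener and Bruna (2020) studied on-policy.

Let the samples be i.i.d. from a Markov decision process, with $X\sim d$ and the bootstrap action drawn from a fixed policy $\pi$. Norms of functions are in $L^2(d)$. Define

$$\Delta(q)(X)=\mathbb E[R+\gamma q(X')-q(X)\mid X],\qquad \mathbf C=\mathbb E[\psi\psi^\top],\qquad \mathbf A=\mathbb E[\psi(\psi-\gamma\psi')^\top].$$

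Assume that $\mathbf C$ is non-singular, and let $\Pi$ be the orthogonal projection onto the span of $\psi$. The mean squared projected Bellman error is $\mathrm{MSPBE}(q)=\|\Pi\Delta(q)\|^2$.

In this section, weight decay acts only on the deep branch $(\theta,W_L,h_f)$. The constant $K$ may also depend on $\mathbf C$ and on the comparator below. The proof is in Appendix B.

**Theorem 4.1 (Convergence of QC).** *Let $\beta=0$ and $\sum_t\alpha_t=\infty$, and assume replay coverage with $\gamma\sqrt\kappa<1+\eta$. Fix any linear comparator $q^\circ=\psi^\top u^\circ$, with Bellman error $r^\circ=\|\Delta(q^\circ)\|$. Define $V$ with $z-(u^\circ,0)$ in place of $z$, and put*

$$\Gamma_t=V_0+1+(r^\circ)^2\tau_t/(2c),\qquad\Sigma=\sum_{t\ge0}\alpha_t^2\Gamma_t^{2L}.$$

*With probability at least $1-Ke^{-1/(K\Sigma)}$, we have $\|w_t\|^2+\|h_t\|^2\le K\Gamma_t$ for all $t$, and the following hold.*

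*(i) For $\tau_t\ge1$, the averaged prediction $\bar q_t=\tau_t^{-1}\sum_{k<t}\alpha_kq_k$ satisfies*

$$\sqrt{\mathrm{MSPBE}(\bar q_t)}\le r^\circ/c+K/\sqrt{\tau_t}.$$

*(ii) If $q^\circ=q_\pi$, $\mathbf A$ is non-singular and $\lambda>0$, then $q_t\to q_\pi$ uniformly.*

*(iii) Suppose instead that we add $-\nu h_\psi$ to $F^{u_\psi}$ and $-\eta\nu h_\psi$ to $F^{h_\psi}$, for some $\nu>0$. If $q^\circ=q_\pi$, then with the same probability the weights are bounded and $\mathrm{MSPBE}(q_t)\to0$.*

The modification in (iii) is the TDC++ penalty of Ghiassian et al. (2020), applied to the skip weights only.

Suppose the problem is finite and $\psi$ spans all functions. Then $\Pi$ is the identity and $\Delta(q)=-(I-\gamma P_\pi)(q-q_\pi)$, where $P_\pi$ is the transition matrix of $\pi$. Part (i) gives $\bar q_t\to q_\pi$ for unmodified QC, and part (iii) gives $q_t\to q_\pi$. Neither needs weight decay, a width condition, or features that stay near their initial values. The skip connection alone does not explain this, since TD can explode with the same architecture.

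## 5 Counterexamples

Our counterexamples are finite prediction problems with i.i.d. samples. We state them for the expected dynamics, the ODE in $\tau$ given by the means of the brackets in (1) and (2). All hidden units stay active, so the ODE is smooth along the solutions we use. As the stepsize tends to zero, the iterates follow such a solution on compact subintervals of its lifetime (Kushner & Yin, 2003). An explosion therefore rules out any bound like (8).

### 5.1 Sharpness and the Role of Sharing

The next theorem is proved in Appendix C.

**Theorem 5.1 (Sharpness).** *Fix $\gamma\in(0,1)$ and $\eta>0$.*

*(i) If $\gamma\sqrt\kappa>1+\eta$, then for all $L\ge2$ and $\beta,\lambda\ge0$, QRC explodes on some problem with coverage $\kappa$.*

*(ii) If $\lambda<\lambda_\beta$, then QRC with $L=1$ diverges exponentially on some problem with $\gamma\sqrt\kappa<1+\eta$.*

*(iii) On some problem with $\gamma\sqrt\kappa<1+\eta$, the weights of QC with $L=2$ and $\lambda=0$ grow as $\Theta(\sqrt\tau)$.*

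*(iv) Let $\gamma\sqrt\kappa>1$. Suppose the correction is omitted and $L\ge2$, or it is computed by a separate network of the same architecture and $L\ge3$. Then for all $\beta,\lambda\ge0$ there is a problem with coverage $\kappa$ on which the weights explode, with or without one-hot skip features.*

The shared head thus protects the range $1<\gamma\sqrt\kappa<1+\eta$. A separate network of depth at least three protects none of it, however large $\eta$ is. The range includes ordinary settings: Appendix C gives a problem where the expected dynamics of online Q-learning explode with $\varepsilon=0.1$ and $\gamma=0.99$.

### 5.2 Spurious Fixed Points

With fixed features, TDRC and TD have the same fixed points unless $-\beta$ is an eigenvalue of $\mathbb E[\phi(\phi-\gamma\phi')^\top]$ (Ghiassian et al., 2020, Theorem I.1). This excludes only finitely many values of $\beta$. Learned features, however, can be attracted to exactly this exceptional case. The proof is in Appendix D.

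**Theorem 5.2 (Spurious Attractors of QRC).** *Let $L\ge2$, $\beta>0$, $\eta>0$ and $\lambda=0$. There is a problem with zero rewards, $\gamma\sqrt\kappa<1+\eta$, and a positive scalar input $x$ with $a=-\mathbb E[x(x-\gamma x')]>0$, on which linear TDRC converges to the true value $0$ and the following holds. Start a bias-free network of width one with $h=0$ and all $L$ weights equal to any positive number. Then QC converges to $0$, but QRC converges to*

$$q=(\beta/a)^{L/(2L-2)}\,x.$$

*At this limit $\mathbb E[\phi(\phi-\gamma\phi')]=-\beta$ and $\mathbb E[\delta\phi]\ne0$. Convergence to a point with these two properties persists under small changes of the rewards and initial weights.*

The error in this example increases with the amount of regularization.

## 6 Conclusions and Discussion

A correction head that shares the last hidden layer controls the whole network. The shared features cancel the TD error from the drift of the heads, and layer balance passes the resulting bound to the hidden weights. The regularizer plays no part in this protection. It weakens the bound from a square root to an exponential, and it can create wrong attractors.

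Several questions remain. In control we prove growth bounds, but not convergence. When $\psi$ does not span all functions, a small MSPBE need not mean a small value error. We show that the rate $\lambda_\beta$ is sharp only for $L=1$, and we do not treat the boundary $\gamma\sqrt\kappa=1+\eta$. Finally, both identities use scalar stepsizes, so they do not cover the Adam and RMSProp implementations of Ghiassian et al. (2020).

## A Growth of QRC

We use the maximal Azuma–Hoeffding inequality: a martingale that starts at $0$ and has increments bounded by constants $c_t$ satisfies

$$\Pr\big(\sup_n|M_n|\ge s\big)\le2\exp\Big(-s^2\big/\big(2\textstyle\sum_tc_t^2\big)\Big).$$

After enlarging $K$, Theorem 3.1 is vacuous unless $\Sigma$ is below any chosen constant. So we assume that $\Sigma$ is small. In particular $\alpha_t\max(1,|\Lambda|,2\lambda)\le1$.

### A.1 One Step

Let $T$ be the first time at which (8) fails. By (7), $T\ge1$. For $t<T\wedge N$ the weights have norm at most $K\Gamma_t^{1/2}$. On any ball of such a radius, both heads are bounded by $K\Gamma_t^{L/2}$ and are $K\Gamma_t^{(L-1)/2}$-Lipschitz in the weights.

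The update direction therefore has norm at most $K\Gamma_t^{L-1/2}$, and the step has length at most $K\sqrt\Sigma\le1$. So the same estimates apply to the weights at time $t+1$.

Put $Y_t=(\hat\delta'_t)^2/\kappa-\hat\delta_t^2$. We have

$$\hat\delta_t\hat\delta'_t\le\sqrt\kappa\,(\hat\delta_t^2+Y_t/2),\qquad 2\hat\delta_tR_t-2c\hat\delta_t^2\le B.$$

Since $V$ is quadratic, (4) and (5) give

$$V_{t+1}\le(1+\Lambda\alpha_t)V_t+B\alpha_t+\frac{\gamma\sqrt\kappa}{\eta}\alpha_tY_t+K\alpha_t^2\Gamma_t^{2L}.\tag{9}$$

### A.2 Controlling the Noise

We bound the last two terms of (9) from above by a variable $\xi_t$. We show that, with the stated probability, its partial sums $\Xi_n=\sum_{t<n}\xi_t$ satisfy $|\Xi_n|\le1/2$ for all $n\le T\wedge N$. The last term of (9) contributes at most $K\Sigma$ in total, so only $Y_t$ needs attention.

**Replay.** Coverage gives $\mathbb E[Y_t\mid\mathcal F_t]\le0$. Hence $Y_t\le Y_t-\mathbb E[Y_t\mid\mathcal F_t]$, which is a martingale difference bounded by $K\Gamma_t^L$.

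**Stream.** Let $Z_t=H_t(X_{t+1})^2$. Coverage gives $\mathbb E[Z_t\mid\mathcal F_{t+1}]\ge(\hat\delta'_t)^2/\kappa$, so

$$Y_t\le\big(\mathbb E[Z_t\mid\mathcal F_{t+1}]-Z_t\big)+\big(Z_t-\hat\delta_{t+1}^2\big)+\big(\hat\delta_{t+1}^2-\hat\delta_t^2\big).$$

The first term is a martingale difference bounded by $K\Gamma_t^L$. By the Lipschitz estimate, the second is at most $K\alpha_t\Gamma_t^{2L}$ in absolute value. For the third, summation by parts gives

$$\sum_{t<n}\alpha_t(\hat\delta_{t+1}^2-\hat\delta_t^2)=\alpha_{n-1}\hat\delta_n^2-\alpha_0\hat\delta_0^2+\sum_{t=1}^{n-1}(\alpha_{t-1}-\alpha_t)\hat\delta_t^2.$$

This is at least $-K\alpha_0\ge-K\sqrt\Sigma$. For an upper bound, insert $\hat\delta_t^2\le K\Gamma_{t-1}^L$ and sum by parts again. Since $\Gamma_t^L-\Gamma_{t-1}^L\le K\alpha_{t-1}\Gamma_{t-1}^L$, the result is at most

$$K\alpha_0\Gamma_0^L+K\sum_{t=1}^{n-1}\alpha_t(\Gamma_t^L-\Gamma_{t-1}^L)\le K(\sqrt\Sigma+\Sigma).$$

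In both cases, $\Xi_n$ is a martingale with increments at most $K\alpha_t\Gamma_t^L$, plus a remainder at most $1/4$ in absolute value. The claim follows from Azuma–Hoeffding with $s=1/4$, applied to the martingale with its increments for $t\ge T\wedge N$ set to zero.

### A.3 Main Proof

On this event, put $U_t=V_t-\Xi_t$. For $t<T\wedge N$,

$$U_{t+1}\le(1+\Lambda\alpha_t)U_t+\alpha_t(B+|\Lambda|/2).$$

If $\Lambda<0$, induction gives $U_t\le\max(V_0,\,B/|\Lambda|+1/2)$. If $\Lambda\ge0$, it gives $U_t+1/2\le(V_0+1/2+B\tau_t)e^{\Lambda\tau_t}$. Either way, $V_t\le U_t+1/2\le\Gamma_t$ for all $t\le T\wedge N$.

On the same range, (6) gives $\sum_j|I_{j,t}|\le\sum_j|I_{j,0}|+K\Sigma$. By (7), both bounds in (8) hold for all $t\le T\wedge N$. So they do not fail at any finite $t\le N$. ∎

For Corollary 3.2, the two added terms cancel in $F^z$, and they add $-\mu(\hat\delta')^2$ to (4). Completing the square gives

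$$-(1+1/\eta)\hat\delta^2+(\gamma/\eta)\hat\delta\hat\delta'-\mu(\hat\delta')^2\le-c\hat\delta^2.$$

Thus (9) holds without $Y_t$, and (6) is unchanged. The rest of the argument is deterministic. ∎

## B Convergence of QC

Take $\nu=0$ in parts (i) and (ii). Shifting $z$ by $(u^\circ,0)$ replaces $R$ in (4) by the TD error of $q^\circ$. The penalty in (iii) leaves $F^z$ and (6) unchanged. Let $V^f=\|W_L-h_f/\eta\|^2+\|h_f\|^2/\eta$. Taking conditional expectations, and using Cauchy–Schwarz and coverage, we get

$$V_{t+1}\le V_t+2\alpha_t\big(r^\circ\|H_t\|-c\|H_t\|^2-\lambda V^f_t-\nu\|h_{\psi,t}\|^2\big)+\xi_t.\tag{10}$$

Define $T$ as in Appendix A, now using $\|W_L\|^2\le(1+1/\eta)V$ to obtain (7). Before $T$, the term $\xi_t$ is a martingale difference bounded by $K\alpha_t\Gamma_t^L$, plus $K\alpha_t^2\Gamma_t^{2L}$. The argument of Appendix A with $\Lambda=0$ and $B=(r^\circ)^2/(2c)$ gives $T=\infty$ and $\sup_n|\Xi_n|\le1/2$.

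Let $M_t$ be the accumulated martingale noise in $(z_\psi,h_\psi)$, stopped at $T$. It is bounded in $L^2$, so it converges almost surely. Applying Azuma–Hoeffding to each coordinate, we may also assume $\sup_t\|M_t\|\le1$. We work on the intersection of these events.

**Part (i).** Let $m_t=\tau_t^{-1}\sum_{k<t}\alpha_k\|H_k\|$. Summing (10) and applying Jensen's inequality gives $cm_t^2-r^\circ m_t\le(V_0+1)/(2\tau_t)$. Hence $m_t\le r^\circ/c+K/\sqrt{\tau_t}$.

Now sum the update of $h_\psi$. Because $\Delta$ is affine,

$$\mathbb E[\psi\,\Delta(\bar q_t)]=\mathbb E[\psi\bar H_t]+O(\sqrt{\Gamma_t}/\tau_t),$$

where $\bar H_t$ is the weighted average of the $H_k$ and the expectations are over $X\sim d$. Take the $\mathbf C^{-1}$-norm of both sides. Since $\|\Pi\bar H_t\|\le m_t$, this proves (i).

For the other parts, $r^\circ=0$. The weights are then bounded and move by $O(\alpha_t)$ per step. We use the following fact: if $y_t\ge0$, $\sum\alpha_ty_t<\infty$ and $|y_{t+1}-y_t|\le K\alpha_t$, then $y_t\to0$. Indeed, every time with $y_t\ge2s$ starts a stretch that contributes at least $s^2/K$ to the sum.

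**Part (ii).** By (10) and this fact, $V^f_t\to0$. The learned features are bounded, so the deep branch's contribution to both heads vanishes uniformly. Then $e_t=(z_{\psi,t}-u^\circ,h_{\psi,t})$ satisfies

$$e_{t+1}=e_t+\alpha_t(Ge_t+o(1))+M_{t+1}-M_t,\qquad G=\begin{pmatrix}0&\mathbf A^\top\\-\eta\mathbf A&-\mathbf A-\eta\mathbf C\end{pmatrix}.$$

Along $\dot e=Ge$, with $e=(e_1,e_2)$, the function $\|e_1\|^2+\|e_2\|^2/\eta$ has derivative at most $-2c\,e_2^\top\mathbf Ce_2$. If $e_2\equiv0$, then $\mathbf Ae_1=0$, so $e_1=0$. By LaSalle's principle, $G$ is Hurwitz.

The sequence $\tilde e_t=e_t+M_\infty-M_t$ obeys $\tilde e_{t+1}=(I+\alpha_tG)\tilde e_t+o(\alpha_t)$. In a Lyapunov norm for $G$, we have $\|I+\alpha_tG\|\le1-c'\alpha_t$ for some $c'>0$ and all large $t$. Thus $e_t\to0$, and $q_t\to q_\pi$.

**Part (iii).** The same fact gives $\|H_t\|\to0$ and $h_{\psi,t}\to0$. The vector $v_t=\mathbb E[\psi\,\Delta(q_t)]$ changes by $O(\alpha_t)$ per step. Sum the update of $h_\psi$ over a window that starts at $t$ and has $\tau$-length $s+o(1)$. Since $M_t$ converges, this gives $s\|v_t\|\le Ks^2+o(1)$. As $s>0$ is arbitrary, $v_t\to0$. ∎

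## C Sharpness

### C.1 A Family of Chains

Take one action and states $1,\dots,n$. State $i$ moves to $i+1$, and state $n$ terminates. Sample state $i$ with probability $d_i\propto k^{-i}$. These data have coverage $\kappa$ for every $\kappa\ge k$.

For $C>0$, use the input $x(i)=\sqrt{C/(nd_i)}$. Then

$$\mathbb E[x^2]=C,\qquad\mathbb E[x(x-\gamma x')]=-gC,\qquad g=\gamma\sqrt k\,\frac{n-1}n-1.$$

Every $g\in(0,\gamma\sqrt\kappa-1)$ arises for some $n$ and some $k\le\kappa$. Put $a=gC$.

Use zero rewards and a bias-free network of width one whose hidden weights all equal $y>0$. Its feature is $fx$, with $f=y^{L-1}$. The hidden weights stay equal, and

$$\begin{aligned}\dot u&=f^2\big(au-(a+C)h\big)-\lambda u,\\ \dot h&=\eta f^2(au-Ch)-(\eta\beta+\lambda)h,\qquad y^2-u^2=I_0e^{-2\lambda\tau}.\end{aligned}\tag{11}$$

The matrix multiplying $f^2$ has trace $C(g-\eta)$ and determinant $\eta a^2$.

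### C.2 Proof of Theorem 5.1

**Part (i).** Take $g$ slightly above $\eta$. The matrix then has eigenvalues $\rho\pm i\omega$ with $\rho,\omega>0$. Choose a complex eigen-coordinate $\zeta$ on the $(u,h)$-plane, scaled so that $u=\operatorname{Re}\zeta$. Then $\dot\zeta=f^2(\rho+i\omega)\zeta+O(|\zeta|)$.

Fix $I_0$ so large that, for $\tau\le1$ and for every $\zeta_0\neq 0$,

$$f^2\ge1+u^2,\qquad\frac{d}{d\tau}\log|\zeta|\ge\frac{\rho f^2}2,\qquad\frac{\omega f^2}2\le\frac{d}{d\tau}\arg\zeta\le2\omega f^2.$$

After $j$ full turns, $|\zeta|\ge\varrho_j:=|\zeta_0|e^{j\pi\rho/(2\omega)}$. The next turn takes time at most

$$\frac2\omega\int_0^{2\pi}\frac{d\varphi}{1+\varrho_j^2\cos^2\varphi}=\frac{4\pi}{\omega\sqrt{1+\varrho_j^2}}.$$

For large $|\zeta_0|$ these times sum to less than one. So the solution explodes before $\tau=1$.

**Part (ii).** Here $f=1$. Take $a=\beta/2$ and let $g\uparrow\eta$, choosing $\kappa$ with $1+g<\gamma\sqrt\kappa<1+\eta$. For $\lambda=0$, the characteristic polynomial of (11) tends to $s^2+\eta\beta s-\eta\beta^2/4$. Its positive root is $\lambda_\beta$. Weight decay shifts the roots by $-\lambda$, so one root is positive when $g$ is close to $\eta$.

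**Part (iii).** Choose $n\ge3$ and $k$ with $\gamma\sqrt k=n/(n-1)<1+\eta$. Use two inputs,

$$x_1(i)=\frac1{\sqrt{nd_i}},\qquad x_2(i)=\frac{\mathbf 1\{i=1\}-\mathbf 1\{i=2\}}{\sqrt{2d_i}},$$

and the reward $x_1(i)$. Direct calculation gives $\mathbb E[xx^\top]=I$, $b:=\mathbb E[Rx]=(1,0)^\top$, and

$$A:=\mathbb E[x(x-\gamma x')^\top]=\begin{pmatrix}0&a_1\\0&a_2\end{pmatrix},\qquad a_1=\frac{n}{(n-1)\sqrt{2n}},\quad a_2=1+\frac n{2(n-1)}.$$

For one hidden unit, $q=u\,\theta^\top x$. With $F=b-uA\theta-h(I-A^\top)\theta$, the dynamics are

$$\dot u=\theta^\top F,\qquad\dot\theta=uF,\qquad\dot h=\eta\,\theta^\top(b-uA\theta-h\theta).$$

Start with $\|\theta\|=u$, which is preserved, and $\theta_1>0$. Put $s=u\theta_2$ and $m=uh$. While $(s,m)$ is bounded and $u$ is large, $\theta=(u,0)+O(1/u)$. The unit is then active, and

$$\begin{aligned}\dot s/u^2&=a_1m-a_2s+O(u^{-2}),\\ \dot m/u^2&=\eta(1-a_1s-m)+O(u^{-2}),\\ \tfrac{d}{d\tau}z^2&=2zh\,\theta^\top A\theta=2a_1ms+O(u^{-2}).\end{aligned}$$

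Let $(s^*,m^*)=(a_1,a_2)/(a_1^2+a_2)$. The function $(s-s^*)^2+(m-m^*)^2/\eta$ has derivative

$$-2u^2\big[a_2(s-s^*)^2+(m-m^*)^2+O(u^{-2})\big].$$

Fix a sublevel ellipse inside the open positive quadrant, and start in it with $z$ large. In the ellipse, $u>z$ and $z$ increases. So $u$ stays large and the solution never leaves. The derivative of $z^2$ then lies between two positive constants, which gives $\|\theta\|=u=\Theta(\sqrt\tau)$.

**Part (iv).** Use the scalar input with any $g>0$, and set all $L$ weights of the deep value branch equal to $y$. A separate correction network with weights $v$ follows the direction $\eta[(\delta-\hat\delta)\nabla_v\hat\delta-\beta v]-\lambda v$. Start its hidden weights above the absolute value of its output weight, so that they stay positive by layer balance.

Let $\zeta$ collect $v$ and any skip weights. Consider the region $\|\zeta\|\le\epsilon y$, $y\ge y_0$. There,

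$$\dot y=y^{L-1}\big(ay^L+O(\epsilon^Ly^L+y)\big)-\lambda y,\qquad\|\dot\zeta\|\le K\big(y^L+\epsilon^{L-1}y^{2L-1}\big).$$

The last term is absent when there is no correction network. When it is present, $L\ge3$, so $\epsilon^{L-1}=o(\epsilon)$. Choose $\epsilon$ small and then $y_0$ large. We get $\dot y\ge ay^{2L-1}/2$ and $\|\dot\zeta\|<\epsilon\dot y$. The region is invariant, and $y$ explodes. ∎

For the claim about online Q-learning, start each episode at state $1$ and use no skip features. Add a second action that terminates with zero reward, and initialize its head at zero. That head stays at zero, so the first action remains greedy. With $\varepsilon=0.1$, the first action is taken in state $i$ with frequency proportional to $0.95^i$. Up to a constant time change, this is the chain with $k=1/0.95$. For $\gamma=0.99$ and $n\ge100$ it has $g>0$, so part (iv) applies.

## D Spurious Fixed Points of QRC

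Use the chain of Appendix C.1 with $2g(1+2g)<\eta$ and $a=gC>\beta$. Since $g<\eta$, we can take $\gamma\sqrt\kappa<1+\eta$. Linear TDRC is (11) with $f=1$. Its matrix has negative trace and determinant $\eta a(a-\beta)>0$, so it converges to $0$.

For the deep network, $y=u$ and $f=u^{L-1}$. Define

$$\rho=h/u,\qquad\rho^*=g/(1+g),\qquad p=\beta/(af^2),$$

and change time by $ds=af^2d\tau$. Then $(\log u)'=1-\rho/\rho^*$, and (11) becomes

$$p'=(2L-2)\,p\,(\rho/\rho^*-1),\qquad\rho'=\eta(1-\rho/g-p\rho)+\rho(\rho/\rho^*-1).$$

At $\rho=0$ we have $\rho'=\eta>0$. At $\rho=2g$ we have $\rho'\le-\eta+2g(1+2g)<0$. So $0<\rho<2g<\eta$ for $s>0$, and the solution exists for all $s$. Using $1/g=1/\rho^*-1$,

$$\rho'/\rho=\eta(1-p)-(\rho/\rho^*-1)(\eta/\rho-1).\tag{12}$$

Consider the function of Lotka–Volterra type

$$J=\frac\eta{2L-2}(p-\log p)+\frac\rho{\rho^*}-\log\rho .$$

Its sublevel sets in the open positive quadrant are compact. By (12),

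$$J'=-(\rho/\rho^*-1)^2(\eta/\rho-1)\le0.$$

A solution with $\rho\equiv\rho^*$ must have $p=1$. By LaSalle's principle, $(p,\rho)\to(1,\rho^*)$. Hence $af^2\to\beta$, so $\tau\to\infty$, and $q=u^Lx$ has the stated limit.

For QC we have $p=0$, and (12) is a scalar equation with $\rho'>0$ on $(0,\rho^*]$. So $\rho$ increases to a limit above $\rho^*$. Therefore $u\to0$.

It remains to prove persistence. In the coordinates $(\log p,\log\rho)$, the Jacobian at $(1,\rho^*)$ has trace $1-\eta/\rho^*<0$ and determinant $(2L-2)\eta>0$. The limit is thus a hyperbolic sink. The layer imbalances are conserved, so nearby initial weights and rewards give a smooth perturbation of this planar system. The perturbed solution converges to a nearby sink, where $h\ne0$.

For any rewards, (3) gives $\dot z=(\beta-af^2)h$. At the sink, therefore, $\mathbb E[\phi(\phi-\gamma\phi')]=-af^2=-\beta$. Finally, $\dot h=0$ gives $\mathbb E[\delta\phi]=(Cf^2+\beta)h\ne0$. ∎
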